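\RequirePackage{amsmath,amssymb}
\documentclass[a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{microtype,enumerate}

\renewcommand{\phi}{\varphi}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Beh}{\mathbb{B}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Act}{\mathsf{Act}}
\newcommand{\Trf}{\mathsf{Trf}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Suc}{\mathsf{Suc}}
\newcommand{\Back}{\mathsf{Back}}
\newcommand{\Turn}{\mathsf{Turn}}

\title{Symbolic Transformers for Bisimulation-Invariant Local and MSO Updates in DEL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
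\maketitle

\begin{abstract}
Transformers represent updates of Dynamic Epistemic Logic (DEL) symbolically,
and Gattinger showed that they match action models with factual change. We
extend this theorem to two larger classes of updates. Fix finitely many agents
and atoms, and consider updates whose new worlds are pairs of an old world and
one of finitely many events. Perfect recall is not required. If such an update
is Gaifman-local and respects bisimulation on finite models, then a transformer
with star-free programs represents it, whether or not the update was given by
formulas. If it is definable in monadic second-order logic (MSO) and respects
bisimulation on countable models, then a transformer with regular programs and
$\mu$-calculus conditions represents it. Representation is up to bisimulation
on finite models, and several events may be designated. Both results have
converses, and under perfect recall no programs are needed.
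\end{abstract}

\section{Introduction}

A symbolic model checker for DEL never lists possible worlds. It stores a
\emph{belief structure}, in which boolean formulas describe the states and the
relations, and it performs updates on these formulas~\cite{BEGS}.
Gattinger~\cite{Gat} introduced \emph{transformers} to do this for updates that
also change facts. His main theorem translates transformers to action models
and back, preserving the truth of all formulas after the update.

Several other formalisms are known to match action models, each by its own
translation~\cite{KR,CS,BBW}. Such results compare two notations. They do not
say which ways of changing a model have a symbolic representation, and some
simple ones are not covered.

\begin{example}\label{ex:defer}
Agent $a$ gives up her beliefs and adopts those of $b$, so $R_a$ is replaced by
$R_b$. No action model does this on all models, because product update cannot
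give an $a$-successor to a world that had none.
\end{example}

Here we start from the updates themselves. An update turns each model with
worlds $W$ into a model with worlds in $W\times E$, for a fixed finite set $E$
of events, some of which are designated. Its new arrows may follow old arrows,
run against them, or connect unrelated worlds. It is \emph{invariant} if
bisimilar inputs give bisimilar outputs. We let the observations of a
transformer mention programs and prove the following in
Theorem~\ref{thm:main}, for finitely many agents and atoms and up to
bisimulation on finite models.
\begin{enumerate}[(i)]
\item Transformers with star-free programs and epistemic conditions represent
exactly the Gaifman-local updates that are invariant on finite models. Locality
holds for all first-order updates, also with counting or with an invariantly
used order, but we assume no definability.
\item Transformers with regular programs and $\mu$-calculus conditions
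represent exactly the MSO-definable updates that are invariant on countable
models.
\item In both cases, transformers without programs correspond to updates with
perfect recall. In the local case the radius of locality then becomes the modal
depth of the event law.
\end{enumerate}

One might hope to apply the known invariance and safety
theorems~\cite{vB76,vB98,JW,Hol} to each clause in the definition of an update.
But an invariant update need not have invariant clauses.

\begin{example}\label{ex:coin}
Take two designated events $0$ and $1$. Let $p$ hold at $(w,e)$ iff $e$ plus
the number of predecessors of $w$ is odd. Agent $a$ gets all arrows above her
old arrows, and $b$ gets those arrows above his old arrows whose ends agree on
$p$. The result is always isomorphic to that of a coin toss seen only by $b$,
so the update is invariant. Yet ``event $0$ makes $p$ true at $w$'' is not a
bisimulation-invariant property of $w$.
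\end{example}

Our solution is to run the update on very regular trees. There it behaves like
a finite automaton which walks forwards and backwards between bisimulation
classes. We then show that a walk which has made one backward step can produce
only finitely many different results. These can be stored as extra events, and
only forward programs remain.

Sections~\ref{sec:kripke} and~\ref{sec:structures} fix the explicit and the
symbolic setting, and Section~\ref{sec:transformers} adds programs to
transformers. Section~\ref{sec:walkers} removes backward steps, and
Section~\ref{sec:trees} constructs the trees. The main theorem follows in
Section~\ref{sec:main}. We continue the Sally-Anne story in
Section~\ref{sec:sally} and discuss earlier work and open questions in
Section~\ref{sec:future}.

\begin{definition}[Languages and Notation]
Throughout, $I$ is a finite non-empty set of agents and $P$ a finite non-empty
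set of atoms. Over a set $X$ of atoms, $\cL_B(X)$ is the boolean language,
$\cL(X)$ adds the operators $\Box_i$ for $i\in I$, and $\cL_\mu(X)$ is the
modal $\mu$-calculus~\cite{Koz}. \emph{Programs} are given by
\[ \alpha ::= i \mid \phi? \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \]
with $i\in I$ and $\phi\in\cL_\mu(P)$. A program is \emph{modal} if it has no
star and its tests are in $\cL(P)$.

As in~\cite{Gat}, $X'$, $X''$ and $X^\circ$ are fresh copies of $X$, and
$[X/Y]\phi$ is $\phi$ with the variables $X$ replaced by $Y$. Assignments are
written as sets of atoms. For $x\subseteq X$, the formula $x\sqsubseteq X$ says
that the true atoms of $X$ are exactly those in $x$.
\end{definition}

\section{Kripke Models, Action Models and Updates}\label{sec:kripke}

A \emph{Kripke model} $\cM=(W,R,\pi)$ has an arbitrary relation $R_i$ for each
agent and a valuation $\pi:W\to\mathcal{P}(P)$. Formulas and programs have their
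usual meaning, and $R_\alpha$ is the relation denoted by $\alpha$. We write
$\sim$ for bisimilarity and $\sim_n$ for $n$-bisimilarity. The classes of
$\sim_n$ are called \emph{$n$-types}. Their number $\kappa_n$ is finite, and
each is defined by a formula of modal depth at most $n$; see~\cite{BRV}.

A \emph{behaviour} is a bisimulation class of finite pointed models. The
behaviours form a countable Kripke model $\Beh$, in which the $i$-successors of
the class of $w$ are the classes of the $i$-successors of $w$. Each behaviour
generates a finite submodel of $\Beh$. A world of any model \emph{has
behaviour} $\sigma$ if it is bisimilar to $\sigma$.

If $x\sim_n\sigma$ for all $n$, then $x$ has behaviour $\sigma$. Indeed, every
successor of $x$ is $n$-bisimilar for all $n$ to one of the finitely many
$i$-successors of $\sigma$, for the relevant $i$. Each of these occurs, because
some $\sim_n$ separates them. So being $n$-bisimilar for all $n$ is a
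bisimulation with $\Beh$.

The next definition is essentially that of the dynamic operators of Girard,
Seligman and Liu~\cite{GSL}, here with $\mu$-calculus conditions.

\begin{definition}
A \emph{program action model} $\cA$ has a finite set $A$ of events, a set
$A_0\subseteq A$ of designated events, preconditions $\pre(a)\in\cL_\mu(P)$,
postconditions $\post_a(p)\in\cL_B(P)$, a finite set $\Pi$ of programs, and
relations $R_{i,\alpha}\subseteq A\times A$ for $i\in I$ and $\alpha\in\Pi$.
The worlds of $\cM\times\cA$ are the pairs $(w,a)$ with $w\vDash\pre(a)$. An
atom $p$ holds at $(w,a)$ iff $w\vDash\post_a(p)$, and
\[ (w,a)\,R_i\,(v,b) \iff
   \text{there is } \alpha\in\Pi \text{ with } w\,R_\alpha\,v \text{ and } a\,R_{i,\alpha}\,b. \]
We call $\cA$ \emph{modal} if its programs are modal and its preconditions are
in $\cL(P)$. We call it \emph{plain} if $R_{i,\alpha}$ is empty unless $\alpha$
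is the program $i$.
\end{definition}

The plain modal ones are the usual multi-pointed action models with factual
change~\cite{BMS,LCC}. We now define updates without referring to any notation.

\begin{definition}
An \emph{update} $U$ consists of a finite non-empty set $E$ of events, a subset
$E_0$, and a map that assigns to each finite model $\cM=(W,R,\pi)$ a possibly
empty model $U(\cM)$ whose worlds form a subset of $W\times E$. The set
$\Out_U(\cM,w)$ consists of the bisimulation classes of the worlds $(w,e)$ of
$U(\cM)$ with $e\in E_0$.

Two updates are \emph{equivalent} if these sets agree on all finite pointed
models. An update is \emph{invariant} on a class of models if bisimilar pointed
models in the class have the same set $\Out_U$. We then write $\Out_U(\sigma)$
for $\sigma\in\Beh$.
\end{definition}

Distances in a model are measured along arrows of any agent, in either
direction. Let $N_r(w,v)$ be the submodel induced by the worlds at distance at
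most $r$ from $w$ or from $v$, with $w$ and $v$ as constants.

\begin{definition}\label{def:classes}
Let $U$ be an update.
\begin{enumerate}
\item $U$ is \emph{$r$-local} if the following holds whenever $w,v,w',v'$ lie
in one finite model $\cM$ and $N_r(w,v)\cong N_r(w',v')$. For all $e,f,i$, the
pair $(w,e)$ is a world of $U(\cM)$ iff $(w',e)$ is, the two then have the same
valuation, and $(w,e)R_i(v,f)$ iff $(w',e)R_i(v',f)$. It is \emph{local} if it
is $r$-local for some $r$.
\item $U$ is \emph{MSO-definable} if for all $e,f,i,p$ the conditions ``$(w,e)$
is a world'', ``$p$ holds at $(w,e)$'' and ``$(w,e)R_i(v,f)$'' are given by MSO
formulas about $w$ and $v$ in $\cM$. We use the same formulas to define $U$ on
countable models.
\item $U$ has \emph{perfect recall} if $(w,e)R_i(v,f)$ implies $wR_iv$, on all
models where $U$ is defined.
\end{enumerate}
\end{definition}

Locality is Gaifman-locality in the sense of~\cite{HLN}. It only compares pairs
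inside one model. In particular, a local update need not be computable or treat
isomorphic models alike.

\begin{lemma}\label{lem:easy}
For every program action model $\cA$, the update $\cM\mapsto\cM\times\cA$ is
MSO-definable and invariant on countable models. If $\cA$ is modal, it is
local. If $\cA$ is plain, it has perfect recall, and it is $r$-local when in
addition all preconditions are in $\cL(P)$ and have depth at most $r$.
\end{lemma}
\begin{proof}
Formulas and programs translate into MSO. A bisimulation $Z$ preserves formulas
and is also a bisimulation for each $R_\alpha$. Hence linking $(w,a)$ to
$(w',a)$ whenever $wZw'$ gives a bisimulation of the products. Let $\alpha$ be
a modal program with $k$ occurrences of agents as steps and with tests of depth
at most $n$. Then $wR_\alpha v$ holds in $\cM$ iff it holds in $N_{k+n}(w,v)$.
Likewise $N_r(w,v)$ determines whether $wR_iv$, and which formulas of depth $r$
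hold at $w$ and $v$. The claims follow. \qed
\end{proof}

\section{Belief Structures}\label{sec:structures}

We recall belief structures and their boolean translation from~\cite{BEGS,Gat},
and extend the translation in the standard way to fixed points and programs.

\begin{definition}
A \emph{belief structure} $\cF=(V,\theta,\Omega)$ has a finite vocabulary
$V\supseteq P$, a state law $\theta\in\cL_B(V)$ and observations
$\Omega_i\in\cL_B(V\cup V')$. Its \emph{states} are the $s\subseteq V$ with
$s\vDash\theta$, and $(\cF,s)$ is then a \emph{scene}. The Kripke model
$\cM(\cF)$ has the states as worlds, the valuation $s\cap P$, and $sR_it$ iff
$s\cup t'\vDash\Omega_i$. The behaviour of a scene is its behaviour in this
model.
\end{definition}

Every behaviour belongs to some scene, since fresh variables can name the
worlds of a finite model.

\begin{definition}
Given $\cF$, the translation $\|\phi\|$ leaves atoms unchanged, commutes with
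boolean connectives, and satisfies
$\|\Box_i\phi\|=\forall V'(\theta'\land\Omega_i\to[V/V']\|\phi\|)$. Least fixed
points are computed by iteration from $\bot$ until the boolean function is
stable. Atoms outside $V$ act as parameters. For programs we put
\[ \begin{array}{ll}
\Lambda_i:=\theta'\land\Omega_i, &
\Lambda_{\phi?}:=\|\phi\|\land\bigwedge_{p\in V}(p\leftrightarrow p'),\\[2pt]
\Lambda_{\alpha\cup\beta}:=\Lambda_\alpha\lor\Lambda_\beta,\qquad &
\Lambda_{\alpha;\beta}:=\exists V''([V'/V'']\Lambda_\alpha\land[V/V'']\Lambda_\beta),
\end{array} \]
and $\Lambda_{\alpha^*}$ is the stable value of
$\Lambda_{\top?}\lor\Lambda_\alpha\lor\Lambda_{\alpha;\alpha}\lor\cdots$.
\end{definition}

By induction, a state $s$ satisfies $\|\phi\|$ iff $\phi$ holds at $s$ in
$\cM(\cF)$. Also, $s\cup t'\vDash\Lambda_\alpha$ iff $t$ is a state and
$sR_\alpha t$. All operations used here are available on binary decision
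diagrams.

\section{Transformers with Programs}\label{sec:transformers}

We keep the treatment of factual change from~\cite{Gat}, where the old value of
a modified atom $p$ is saved in a copy $p^\circ$. The changes are that
observations are indexed by programs and that several events may be designated.

\begin{definition}\label{def:transformer}
A \emph{program transformer} $\cX$ consists of
\begin{itemize}
\item a finite set $V^+$ of fresh atoms and a set $X_0\subseteq\mathcal{P}(V^+)$,
\item an event law $\theta^+\in\cL_\mu(P\cup V^+)$,
\item a set $V_-\subseteq P$ and a map $\theta_-:V_-\to\cL_B(P\cup V^+)$,
\item a finite set $\Pi$ of programs and formulas
$\Omega^+_{i,\alpha}\in\cL_B(V^+\cup{V^+}')$ for $i\in I$ and $\alpha\in\Pi$.
\end{itemize}
Write $\psi^\circ$ for $[V_-/V_-^\circ][V_-'/(V_-^\circ)']\psi$. The structure
$\cF\times\cX$ has the vocabulary $V\cup V^+\cup V_-^\circ$ and
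\[ \theta^{\text{new}}:=(\theta\land\|\theta^+\|)^\circ\land
   \bigwedge_{p\in V_-}\bigl(p\leftrightarrow\theta_-(p)^\circ\bigr),\qquad
   \Omega_i^{\text{new}}:=\bigvee_{\alpha\in\Pi}
   \bigl(\Lambda_\alpha^\circ\land\Omega^+_{i,\alpha}\bigr). \]
An event $x\subseteq V^+$ is \emph{executable} at a state $s$ if
$s\cup x\vDash\|\theta^+\|$. It then leads to
\[ g(s,x):=(s\setminus V_-)\cup(s\cap V_-)^\circ\cup x\cup
   \{p\in V_-\mid s\cup x\vDash\theta_-(p)\}. \]
We call $\cX$ \emph{modal} if $\theta^+\in\cL(P\cup V^+)$ and its programs are
modal, and \emph{plain} if $\Omega^+_{i,\alpha}=\bot$ unless $\alpha$ is the
program $i$.
\end{definition}

Apart from the set $X_0$, the plain modal transformers are those of~\cite{Gat}.

\begin{example}
For Example~\ref{ex:defer} take $V^+=V_-=\varnothing$, $X_0=\{\varnothing\}$,
$\theta^+=\top$ and $\Omega^+_{a,b}=\Omega^+_{b,b}=\top$, with all other
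observations $\bot$. If agent $a$ uses the program $(a\cup b);(a\cup b)^*$
instead, she keeps only what was common belief.
\end{example}

\begin{definition}
We say that $\cX$ \emph{represents} $U$ if the following holds whenever a scene
$(\cF,s)$ and a finite pointed model $(\cM,w)$ have the same behaviour. The
behaviours of the scenes $(\cF\times\cX,g(s,x))$, for $x\in X_0$ executable at
$s$, form exactly the set $\Out_U(\cM,w)$.
\end{definition}

Matching results then agree on all of $\cL_\mu(P)$. The two translations
of~\cite{Gat} carry over as follows.

\begin{definition}[$\Act$ and $\Trf$]
The events of $\Act(\cX)$ are the $x\subseteq V^+$, and those in $X_0$ are
designated. We obtain $\pre(x)$ from $\theta^+$, and $\post_x(p)$ for
$p\in V_-$ from $\theta_-(p)$, by inserting the truth values given by $x$.
Other atoms are unchanged. We let $xR_{i,\alpha}y$ iff
$x\cup y'\vDash\Omega^+_{i,\alpha}$.

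For $\Trf(\cA)$, label the events injectively by subsets $x_a$ of a smallest
possible set $V^+$, and abbreviate $x_a\sqsubseteq V^+$ by $\hat a$. Put
$X_0:=\{x_a\mid a\in A_0\}$, $V_-:=P$, and
\[ \theta^+:=\bigvee_a(\hat a\land\pre(a)),\quad
   \theta_-(p):=\bigvee_a(\hat a\land\post_a(p)),\quad
   \Omega^+_{i,\alpha}:=\bigvee_{aR_{i,\alpha}b}(\hat a\land\hat b'). \]
\end{definition}

Both translations preserve being modal, being plain, and modal depth.

\begin{lemma}\label{lem:symbolic}
A program transformer $\cX$ represents $U$ iff $\Act(\cX)$ is equivalent to
$U$. Moreover, $\Act(\Trf(\cA))$ is equivalent to $\cA$.
\end{lemma}
\begin{proof}
Following~\cite{Gat}, we show that $g$ is an isomorphism from
$\cM(\cF)\times\Act(\cX)$ to $\cM(\cF\times\cX)$. Given a subset $z$ of the new
vocabulary, let $x:=z\cap V^+$ and
$s:=(z\cap(V\setminus V_-))\cup\{p\in V_-\mid p^\circ\in z\}$. This recovers
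$(s,x)$ from $g(s,x)$, so $g$ is injective. For $\psi\in\cL_B(V\cup V^+)$ we
have $z\vDash\psi^\circ$ iff $s\cup x\vDash\psi$. Hence
$z\vDash\theta^{\text{new}}$ iff $s$ is a state, $x$ is executable at $s$, and
$z=g(s,x)$. So $g$ is a bijection, and by its definition it preserves the
valuation. In the same way,
$g(s,x)\cup g(t,y)'\vDash\Lambda_\alpha^\circ\land\Omega^+_{i,\alpha}$ iff
$sR_\alpha t$ and $xR_{i,\alpha}y$.

The first claim now follows from the invariance in Lemma~\ref{lem:easy}. For
the second, $\Act(\Trf(\cA))$ is a renamed copy of $\cA$ with equivalent
formulas, together with some events that are never executable. \qed
\end{proof}

\section{Walking on Behaviours}\label{sec:walkers}

It remains to find a program action model for a given update. As an
intermediate form we use automata that walk through $\Beh$ in both directions.

A \emph{direction} is $i$ (forward) or $i^-$ (backward), for $i\in I$. In any
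model, the $i$-neighbours of a world are its $i$-successors and the
$i^-$-neighbours are its $i$-predecessors. For $\rho,\sigma\in\Beh$, let
$\rho+_i\sigma$ be the behaviour of a fresh world that has the valuation and
the successors of $\rho$, and has $\sigma$ as a further $i$-successor. The
$i$-predecessors of $\sigma$ in $\Beh$ are exactly the behaviours
$\rho+_i\sigma$.

A \emph{colouring} is a map $c$ from $\Beh$ to a finite set. It is
\emph{definable} in a language if each colour class is. It is \emph{stable} if
\[ \rho\,R_i\,\sigma \text{ and } c(\sigma)=c(\sigma')
   \quad\text{imply}\quad c(\rho+_i\sigma')=c(\rho). \]

\begin{lemma}\label{lem:colours}
\begin{enumerate}[(a)]
\item The colouring by $n$-types is stable.
\item If $\sigma\sim_{n+1}\sigma'$, then for each direction $d$ the
$d$-neighbours of $\sigma$ and of $\sigma'$ in $\Beh$ realize the same
$n$-types.
\item The truth values of finitely many given $\cL_\mu(P)$-formulas are
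determined by some stable colouring definable in $\cL_\mu(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho R_i\sigma$ and $c(\sigma)=c(\sigma')$, then $\rho$ and
$\rho+_i\sigma'$ have the same valuation and, for each agent, the same colours
of successors. For $n$-types this gives (a). Part (b) holds for forward
directions by definition and for backward directions by (a). For (c), pass to
equivalent guarded formulas and colour a behaviour by the members of their
Fischer--Ladner closure that it satisfies~\cite{Koz}. By unfolding, each member
is equivalent to a boolean combination of atoms and of modalities applied to
members. So the valuation and the colours of successors determine the colour.
\qed
\end{proof}

A \emph{walk} is a sequence $\sigma_0d_1\sigma_1\dots d_k\sigma_k$ with
$k\geq0$, in which $\sigma_j$ is a $d_j$-neighbour of $\sigma_{j-1}$. Given
$c$, its \emph{pattern} is the word
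$c(\sigma_0)d_1c(\sigma_1)\dots d_kc(\sigma_k)$. We write
$\sigma\Rightarrow_u\tau$ if some walk in $\Beh$ from $\sigma$ to $\tau$ has
pattern $u$. In other models whose worlds have behaviours, walks get patterns
through these behaviours. A \emph{path} is a walk that repeats no world.

\begin{definition}
A \emph{walker} for $E$ and $E_0$ consists of a stable colouring $c$, a set $T$
of pairs $(t,e)$ of a colour and an event, a map $\val:T\to\mathcal{P}(P)$,
regular sets $L_{e,i,f}$ of patterns, and finite sets $J(t,e,i)\subseteq\Beh$.

It determines the following model. The worlds are those of $\Beh$, called
\emph{constants}, and the \emph{configurations} $(\sigma,e)$ with
$(c(\sigma),e)\in T$. Constants keep their valuation and arrows. A
configuration $(\sigma,e)$ has the valuation $\val(c(\sigma),e)$. Its
$i$-successors are the constants in $J(c(\sigma),e,i)$ and the configurations
$(\tau,f)$ with $\sigma\Rightarrow_u\tau$ for some $u\in L_{e,i,f}$.

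A configuration $(\sigma,e)$ is \emph{initial} if $e\in E_0$, and \emph{live}
if it is reachable from an initial one. The walker \emph{computes} an invariant
update $U$ if, for each $\sigma$, the initial configurations $(\sigma,e)$ all
have behaviours and these form the set $\Out_U(\sigma)$.
\end{definition}

In that case every live configuration has a behaviour. For a live $(\sigma,e)$
and a set $K$ of patterns, let $\Suc_i^K(\sigma,e)$ be the set of behaviours of
the configurations $(\tau,f)$ with $\sigma\Rightarrow_u\tau$ for some
$u\in K\cap L_{e,i,f}$.

\begin{definition}
Let $\cL$ be $\cL(P)$ or $\cL_\mu(P)$. A walker that computes an update is
\emph{tame over} $\cL$ if $c$ is definable in $\cL$ and the following holds.
For every finite $B\subseteq\Beh$ and every regular $K$ there is a stable
colouring $c'$, definable in $\cL$ and refining $c$, such that
$\Suc_i^K(\sigma,e)=\Suc_i^K(\sigma',e)$ whenever both configurations are live,
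$c'(\sigma)=c'(\sigma')$, and both sets are contained in $B$.
\end{definition}

The next lemma is the reason why we can do without perfect recall.

\begin{lemma}\label{lem:elim}
If a walker computes $U$ and is tame over $\cL$, then $U$ is equivalent to a
program action model with preconditions and tests in $\cL$. If all sets
$L_{e,i,f}$ are finite, no star is needed.
\end{lemma}
\begin{proof}
A \emph{run} is a sequence of arrows between configurations that starts at an
initial configuration, together with a witnessing walk for each arrow. These
walks concatenate to one walk in $\Beh$. A \emph{turn} is a forward step of
this walk that directly follows a backward step. Let $\Back$ be the set of end
points of runs with a backward step, and $\Turn$ the set of end points of runs
with a turn.

\smallskip\noindent
\emph{Step 1: $\Turn$ has finitely many behaviours.}
Fix a deterministic automaton for each $L_{e,i,f}$. A turn from $\rho$ to a
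$j$-successor $\tau$ lies in the walk of one arrow, say an $i$-arrow from event
$e$ to event $f$. Its \emph{site} consists of $e,i,f,j$, the colour $c(\tau)$,
and the state of the automaton for $L_{e,i,f}$ after reading the pattern of
that walk up to and including $\tau$. There are finitely many sites. For each
site that occurs, fix one reference run with a turn at this site.

Consider any run with a turn, leading to $\tau_1$ say, and let the reference
turn of the same site lead from $\rho$ to $\tau$. Put $\rho_1:=\rho+_j\tau_1$.
By stability $c(\rho_1)=c(\rho)$, and $\rho_1$ has all the successors of
$\rho$. So we can follow the reference run until just before its backward step
into $\rho$, step back into $\rho_1$ instead, and then step forward to
$\tau_1$. Configurations visited at $\rho$ between these two steps are replaced
by the ones at $\rho_1$ with the same events. No colour has changed, so the
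automaton is in the state recorded in the site. We can therefore continue with
the rest of the given run.

Thus all of $\Turn$ is reachable from the initial configurations of finitely
many reference runs. Each of these has a behaviour, and so reaches only
finitely many behaviours.

\smallskip\noindent
\emph{Step 2: $\Back$ has finitely many behaviours.}
Let $B_1$ be the set of behaviours in $\Turn$ and $K_1$ the set of patterns
with a forward step. A walk with a backward step and a later forward step
contains a turn. Hence $\Suc_i^{K_1}(\sigma,e)\subseteq B_1$ for all
$(\sigma,e)\in\Back$. Let $c_1$ be given by tameness for $B_1$ and $K_1$. Let
$Z$ link $(\sigma,e)$ and $(\sigma',e)$ if both are in $\Back$ and
$c_1(\sigma)=c_1(\sigma')$.

We check that $Z\cup{\sim}$ is a bisimulation. Linked configurations have the
same valuation and the same constants as successors. Successors reached by a
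pattern in $K_1$ are matched up to $\sim$, by the choice of $c_1$. Any other
successor $(\tau,f)$ of $(\sigma,e)$ is reached by zero or more backward steps.
Using the stability of $c_1$ once per step, we find a walk from $\sigma'$ with
the same directions and the same $c_1$-colours. It leads to a successor
$(\tau',f)$ of $(\sigma',e)$. Both successors are in $\Back$, so $Z$ links
them. Since $Z$ has finitely many classes, Step 2 is proved.

\smallskip\noindent
\emph{Step 3: the action model.}
Let $B_2$ be the set of behaviours in $\Back$ and $K_2$ the set of patterns
with a backward step. Then $\Suc_i^{K_2}(\sigma,e)\subseteq B_2$ for every live
$(\sigma,e)$. With $c_2$ given by tameness for $B_2$ and $K_2$, the finite set
\[ J^*(c_2(\sigma),e,i):=J(c(\sigma),e,i)\cup\Suc_i^{K_2}(\sigma,e) \]
is therefore well defined for live $(\sigma,e)$.

The model $\cA$ has two kinds of events. The first are the pairs
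$(c_2(\sigma),e)$ for live $(\sigma,e)$. Such an event has a formula defining
its colour as precondition, sets the valuation to $\val(c(\sigma),e)$, and is
designated iff $e\in E_0$. The second are the finitely many behaviours $\gamma$
in the submodel of $\Beh$ generated by the sets $J^*$. Such an event has
precondition $\top$ and sets the valuation to that of $\gamma$. For agent $i$
we connect
\begin{itemize}
\item $(t,e)$ to $(t',f)$ by a program for the regular set
$L_{e,i,f}\setminus K_2$, obtained from a regular expression by reading colours
as tests,
\item $(t,e)$ to each $\gamma\in J^*(t,e,i)$ by $\top?$, and
\item $\gamma$ to each of its $i$-successors in $\Beh$ by $\top?$.
\end{itemize}
In $\Beh\times\cA$, the world $(\sigma,\gamma)$ has behaviour $\gamma$. Link
each live $(\sigma,e)$ to $(\sigma,(c_2(\sigma),e))$. Successors along walks
without backward steps are again linked. On both sides, the other
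$i$-successors have exactly the behaviours in $J^*(c_2(\sigma),e,i)$. So the
links together with $\sim$ form a bisimulation. As $c_2$ refines $c$, the
designated worlds above $\sigma$ are exactly those linked to the initial
configurations $(\sigma,e)$. Their behaviours therefore form $\Out_U(\sigma)$,
and by Lemma~\ref{lem:easy} the model $\cA$ is equivalent to $U$. \qed
\end{proof}

\section{From Updates to Walkers}\label{sec:trees}

Call a walker \emph{plain} if all sets $J(t,e,i)$ are empty and each pattern in
$L_{e,i,f}$ has the form $t\,i\,t'$.

\subsubsection*{Local updates.}
Fix $r$ and let $c$ be the colouring by $r$-types. A local update can count
neighbours exactly. We therefore need finite models in which the $r$-type of a
world determines its neighbourhood up to isomorphism.

For $\sigma\in\Beh$ and a direction $d$, define a probability distribution
$D_{\sigma,d}$ on $r$-types. Choose uniformly one of the $0$-types realized by
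$d$-neighbours of $\sigma$, then uniformly one of the realized $1$-types inside
it, and so on up to level $r$. If $\sigma$ has no $d$-neighbour, let
$D_{\sigma,d}:=0$. All weights are rational, and the positive ones belong
exactly to the realized $r$-types. The total weight inside a $j$-type depends
only on which $j$-types are realized. By Lemma~\ref{lem:colours}(b), for $j<r$,
\begin{equation}\label{eq:balance}
\sigma\sim_{j+1}\sigma' \ \Longrightarrow\
D_{\sigma,d} \text{ and } D_{\sigma',d} \text{ give equal weight to each $j$-type.}
\end{equation}

\begin{definition}
Enumerate $\Beh$ as $\sigma_1,\sigma_2,\dots$ and let $m\geq r$. For forward
$d$, let $S_{\sigma,d}$ be the set of all $d$-neighbours of $\sigma$. For
backward $d$, let it contain one $d$-neighbour of each $m$-type that occurs.
Only finitely many $\sigma$ can be reached from $\sigma_1,\dots,\sigma_m$ in at
most $m+r$ steps through these finite sets. Choose $Q$ so that, for all these
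$\sigma$, every positive value $Q\cdot D_{\sigma,d}(t)$ is an integer greater
than $|S_{\sigma,d}|$.

Grow a forest from roots labelled $\sigma_1,\dots,\sigma_m$. Each node has the
valuation of its label. A node of depth less than $m+r$ with label $\sigma$
gets, for each $d$, children that are its $d$-neighbours and have labels in
$S_{\sigma,d}$. Each such label is used at least once, and the total number of
$d$-neighbours with a label of type $t$, \emph{counting the parent if it is
one}, is $Q\cdot D_{\sigma,d}(t)$. A node of depth $m+r$ gets arrows to the
successors of its label, in a private copy of the finite submodel of $\Beh$
that the label generates.

The model $\cG_m$ consists of two disjoint copies of the result. Its tree nodes
of depth at most $m$ are called \emph{inner}.
\end{definition}

The numbers can be met by the choice of $Q$, since $S_{\sigma,d}$ contains each
realized $r$-type and the label of the parent is a neighbour of $\sigma$ in the
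appropriate direction. The labelling is a bisimulation from the finite model
$\cG_m$ to $\Beh$, so each node has its label as behaviour.

\begin{lemma}\label{lem:iso}
If two paths of inner nodes, from $w$ to $v$ and from $w'$ to $v'$, have the
same pattern, then $N_r(w,v)\cong N_r(w',v')$.
\end{lemma}
\begin{proof}
All nodes within distance $r$ of the paths are tree nodes, and those within
distance $r-1$ have depth less than $m+r$. Map the first path onto the second.
We extend this map outwards so that a node at distance $j$ from the first path
goes to a node at distance $j$ from the second with the same $(r-j)$-type.

Suppose $x\mapsto x'$ at distance $j<r$. By~\eqref{eq:balance}, $x$ and $x'$
have equally many $d$-neighbours of each $(r-j-1)$-type. The neighbours mapped
so far are those on the path if $j=0$, and the unique one closer to the path
otherwise. They already correspond in direction and type, so the other
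neighbours can be matched as well. Because the tree nodes induce a forest, the
result is an isomorphism between the $r$-neighbourhoods of the two paths. It
restricts to the required one. \qed
\end{proof}

\begin{lemma}\label{lem:local}
Let $U$ be $r$-local and invariant on finite models. Then $U$ is computed by a
walker that is coloured by $r$-types, has finite sets $L_{e,i,f}$, and is tame
over $\cL(P)$. If $U$ has perfect recall, the walker is plain.
\end{lemma}
\begin{proof}
Put $\ell:=2r+1$. We first read off a candidate from each $U(\cG_m)$. Let $T^m$
contain $(t,e)$ if $(w,e)$ is a world for some inner $w$ of type $t$, and let
$\val^m(t,e)$ be its valuation. Let $L^m_{e,i,f}$ contain $u$ if $u$ has at
most $\ell$ steps and $(w,e)R_i(v,f)$ for some path of inner nodes from $w$ to
$v$ with pattern $u$. By Lemma~\ref{lem:iso} and locality, what holds here for
one such node or path holds for all of them.

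Call $v$ \emph{far} from $w$ if their distance exceeds $\ell$. For inner $w$ of
type $t$, let $J^m(t,e,i)$ be the set of behaviours of the $i$-successors
$(v,f)$ of $(w,e)$ with $v$ far from $w$. This does not depend on $w$. To see
this, let $w'$ be another inner node of type $t$. Of $v$ and its twin in the
other copy, let $v'$ be the one that is not in the copy of $w'$. Then
$N_r(w,v)\cong N_r(w',v')$, since both are disjoint unions of two balls and the
balls are pairwise isomorphic. So $(w',e)R_i(v',f)$. Swapping the copies is an
automorphism of $\cG_m$, and hence by locality of $U(\cG_m)$. So
$(v,f)\sim(v',f)$.

We will use the following correspondence between paths and walks.
\begin{itemize}
\item[$(\dagger)$] Let $r\leq h\leq m-\ell$, let $w$ have depth at most
$m-\ell$, let $w\sim_{h+\ell}\sigma$, and let $u$ have at most $\ell$ steps.
Then the ends of the paths from $w$ with pattern $u$, and the $\tau$ with
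$\sigma\Rightarrow_u\tau$, realize the same $h$-types.
\end{itemize}
Indeed, the labels of a path form a walk in $\Beh$, and
Lemma~\ref{lem:colours}(b) transfers it to $\sigma$, losing one level of
bisimilarity per step. Conversely, the same lemma and the choice of the sets
$S_{\sigma,d}$ let us imitate each step of a walk by moving to a child.

\smallskip\noindent
\emph{Choosing the walker.}
There are finitely many possible triples $(T^m,\val^m,L^m)$. So one triple
$(T,\val,L)$ occurs for infinitely many $m$, and we consider only these $m$.
The triple already determines the live configurations. For each $(t,e)$ such
that some live $(\sigma,e)$ has type $t$, fix a run to one such configuration,
starting at $(\rho,e_0)$ say. For large $m$, repeated use of $(\dagger)$ copies
this run into $U(\cG_m)$. The copy leads from a designated world above a root
labelled $\rho$ to a world $(w,e)$ with $w$ inner of type $t$. By invariance,
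every member of $J^m(t,e,i)$ is then reachable from $\Out_U(\rho)$.

So $J^m(t,e,i)$ is contained in a finite set that does not depend on $m$.
Passing again to infinitely many $m$, all these sets have constant values
$J(t,e,i)$. For the other pairs $(t,e)$ put $J(t,e,i):=\varnothing$. This
defines the walker. It is plain under perfect recall, because then $wR_iv$ for
every new $i$-arrow, and the forest has no loops or multiple edges.

\smallskip\noindent
\emph{The walker computes $U$.}
For the remaining $m$ we claim:
\begin{itemize}
\item[$(\ddagger)$] If $m\geq r+n\ell$, the depth of $w$ is at most $m-n\ell$,
$(\sigma,e)$ is live and $w\sim_{r+n\ell}\sigma$, then $(w,e)$ is a world of
$U(\cG_m)$ and $(w,e)\sim_n(\sigma,e)$.
\end{itemize}
For $n=0$ this is the definition of $T$ and $\val$. For $n>0$, the far
successors of $(w,e)$ match the constants that succeed $(\sigma,e)$. The other
successors are given on both sides by $L$. They are matched by $(\dagger)$ with
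$h=r+(n-1)\ell$ and the induction hypothesis.

Now fix $\sigma$, and for large $m$ let $w_m$ be a root of $\cG_m$ labelled
$\sigma$. For $e\in E_0$, the pair $(w_m,e)$ is a world iff $(\sigma,e)$ is a
configuration. The behaviours of these worlds form the finite set
$\Out_U(\sigma)$. So the map from $e$ to the behaviour $\gamma_e$ of $(w_m,e)$
is the same for infinitely many $m$. By $(\ddagger)$ we get
$(\sigma,e)\sim_n\gamma_e$ for all $n$. Hence $(\sigma,e)$ has behaviour
$\gamma_e$.

\smallskip\noindent
\emph{The walker is tame.}
If $(\tau,f)$ and $(\tau',f)$ are live and $\tau\sim_{r+n\ell}\tau'$, then
$(\tau,f)\sim_n(\tau',f)$. This follows by applying $(\ddagger)$ to both, with
one root labelled $\tau$. Given $B$ and $K$, choose $n$ such that $\sim_n$
separates the members of $B$, and let $c'$ be the colouring by
$(r+(n+1)\ell)$-types. Let $(\sigma,e)$ and $(\sigma',e)$ be as in the
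definition of tameness. If $(\tau,f)$ is a successor of $(\sigma,e)$ by a
pattern in $K$, Lemma~\ref{lem:colours}(b) gives a successor $(\tau',f)$ of
$(\sigma',e)$ by the same pattern with $\tau\sim_{r+n\ell}\tau'$. Their
behaviours are $n$-bisimilar members of $B$, hence equal. The other inclusion
is symmetric. \qed
\end{proof}

\subsubsection*{MSO-definable updates.}
Here one infinite tree replaces the models $\cG_m$. The
\emph{$\omega$-expansion} of a pointed model is its tree unravelling with
countably infinitely many copies of each successor at each node. We use three
known results, which hold for any finite set of relation symbols.

\begin{lemma}[from~\cite{JW} and~\cite{She,BCL}]\label{lem:known}
\begin{enumerate}[(a)]
\item For each MSO formula $\phi(x)$ there is a $\mu$-calculus formula that
holds in a countable pointed model iff $\phi$ holds at the root of its
$\omega$-expansion.
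\item If two disjoint structures with constants are joined by an arrow of a
given relation between two given constants, then their MSO theories of
quantifier rank $q$ determine that of the result.
\item Fix a structure $\cH$ with a marked element. Let $\cM^{\cH}$ arise from
$\cM$ by gluing a fresh copy of $\cH$, at the marked element, to every world.
For each MSO formula $\phi(x)$ there is an MSO formula $\phi^*(x)$ such that
$\cM^{\cH}\vDash\phi(w)$ iff $\cM\vDash\phi^*(w)$, for all $\cM$ and all $w$ in
$\cM$.
\end{enumerate}
\end{lemma}

Part (a) is the main lemma of Janin and Walukiewicz. Parts (b) and (c) are
cases of the composition theorem for generalized sums, in (c) with all summands
equal.

Call a Kripke model labelled by behaviours \emph{full} if it is a tree when
directions are ignored, valuations agree with labels, and the following holds.
A node labelled $\sigma$ has countably infinitely many $d$-neighbours labelled
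$\tau$ for each $d$-neighbour $\tau$ of $\sigma$ in $\Beh$, and no other
neighbours. In a full tree every node has its label as behaviour. Any two
behaviours have a common predecessor, so every label occurs. Two full trees
pointed at nodes with the same label are isomorphic, as one sees by matching
neighbours level by level.

Let $\Beh^\pm$ be $\Beh$ with the converse of each $R_i$ as an extra relation
for $i^-$. Take the $\omega$-expansion of $(\Beh^\pm,\sigma)$ and turn each
$i^-$-arrow into an $i$-arrow in the opposite direction. This is a full tree.
We fix one full tree $\cG$ and write $\lambda$ for its labelling.

\begin{lemma}\label{lem:define}
For each MSO formula $\phi(x)$ there is $\psi\in\cL_\mu(P)$ such that
$\cG\vDash\phi(w)$ iff $\lambda(w)\vDash\psi$, for all $w$.
\end{lemma}
\begin{proof}
Let $\sigma:=\lambda(w)$. Up to turning arrows, $(\cG,w)$ is the
$\omega$-expansion of $(\Beh^\pm,\sigma)$. So Lemma~\ref{lem:known}(a) gives a
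$\mu$-calculus formula $\chi$, with modalities for all directions, such that
$\cG\vDash\phi(w)$ iff $(\Beh^\pm,\sigma)\vDash\chi$. We must remove the
backward modalities.

Let $\cH$ consist of a copy of $\Beh^\pm$ and all finite sequences $z$ of pairs
$(\rho,i)\in\Beh\times I$. The marked element is the empty sequence, at which
$\cH$ makes no atom true. There is an $i^-$-arrow from $z$ to $z(\rho,i)$ and
an $i$-arrow back. Moreover, $z(\rho,i)$ has the valuation of $\rho$ and, for
each agent $j$, a $j$-arrow to each $j$-successor of $\rho$ in the copy of
$\Beh^\pm$. Note that $\cH$ does not depend on $\sigma$.

Let $(\cM,x)$ be the $\omega$-expansion of $(\Beh,\sigma)$, which has forward
arrows only. Define $h:\cM^{\cH}\to\Beh^\pm$ as follows. It sends each world of
$\cM$ to its behaviour, it is the identity on the copies of $\Beh^\pm$, and
$h(z(\rho,i)):=\rho+_ih(z)$ in each copy of $\cH$. The $i$-predecessors of
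$h(z)$ are exactly the behaviours $\rho+_ih(z)$, so $h$ is a bisimulation for
all directions. Thus $(\Beh^\pm,\sigma)\vDash\chi$ iff
$(\cM^{\cH},x)\vDash\chi$. By Lemma~\ref{lem:known}(c), applied to the MSO
translation of $\chi$, this is a fixed MSO property of $(\cM,x)$. A second use
of Lemma~\ref{lem:known}(a) gives $\psi$. \qed
\end{proof}

\begin{lemma}\label{lem:mso}
Let $U$ be MSO-definable and invariant on countable models. Then $U$ is
computed by a walker that is tame over $\cL_\mu(P)$. If $U$ has perfect recall,
the walker can be taken plain.
\end{lemma}
\begin{proof}
Let $q$ bound the quantifier ranks in the definition of $U$. There are finitely
many theories of rank $q$, each given by one formula. By
Lemmas~\ref{lem:define} and~\ref{lem:colours}(c), there is a stable
$\cL_\mu(P)$-definable colouring $c$ such that $c(\lambda(w))$ determines the
rank-$q$ theory of $(\cG,w)$. It thus determines which $(w,e)$ are worlds, and
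their valuations. This defines $T$ and $\val$. Let all sets $J$ be empty.

Let $w_0,\dots,w_k$ be the path from $w$ to $v$ in $\cG$. Deleting its edges
leaves $k+1$ full trees, and the one at $w_j$ is isomorphic to $(\cG,w_j)$.
Join them again one at a time, keeping constants for $w_0$ and for the latest
$w_j$. By Lemma~\ref{lem:known}(b), a finite automaton that reads the pattern
of the path can compute the rank-$q$ theory of $(\cG,w,v)$. Hence there are
regular sets $L_{e,i,f}$ such that $(w,e)R_i(v,f)$ iff this pattern is in
$L_{e,i,f}$. Under perfect recall this remains true if we keep only the
patterns $t\,i\,t'$.

The labels of a path form a walk in $\Beh$. Conversely, every walk from
$\lambda(w)$ labels a path from $w$, because a fresh neighbour with the required
label is always available. So $(w,e)\mapsto(\lambda(w),e)$ is a bisimulation
from $U(\cG)$ onto the configurations. Since $\cG$ is countable, invariance
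shows that the walker computes $U$.

For tameness, let $B$ and $K$ be given and let $\gamma\in B$. For live
$(\lambda(w),e)$, we have $\gamma\in\Suc_i^K(\lambda(w),e)$ iff $(w,e)$ has an
$i$-successor $(v,f)\sim\gamma$ such that the path from $w$ to $v$ has its
pattern in $K$. This is an MSO property of $w$ in $\cG$. The condition on the
path is regular and the colours are MSO-definable. For $(v,f)\sim\gamma$, we
quantify over one set for each pair of an event and a behaviour reachable from
$\gamma$, and state that these sets encode a bisimulation. Now
Lemmas~\ref{lem:define} and~\ref{lem:colours}(c) give a stable definable $c'$
that determines $c$ and these finitely many properties. \qed
\end{proof}

\section{Equivalence and Expressiveness}\label{sec:main}

We can now extend the theorem of~\cite{Gat} from action models to the updates
of Definition~\ref{def:classes}.

\begin{theorem}\label{thm:main}
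Let $U$ be an update with event set $E$.
\begin{enumerate}[(i)]
\item If $U$ is local and invariant on finite models, then a modal program
transformer represents $U$.
\item If $U$ is MSO-definable and invariant on countable models, then a program
transformer represents $U$.
\item If $U$ also has perfect recall, the transformer in (i) or (ii) can be
taken plain. In case (i), if $U$ is $r$-local, we can moreover achieve that
$\theta^+$ has modal depth at most $r$ and
$|V^+|\leq\lceil\log_2(\kappa_r|E|)\rceil$.
\end{enumerate}
Conversely, every program transformer represents an MSO-definable update that
is invariant on countable models. This update is local if the transformer is
modal, and has perfect recall if the transformer is plain. It is $r$-local if
the transformer is both and $\theta^+$ has depth at most $r$.
\end{theorem}
\begin{proof}
For (i), Lemmas~\ref{lem:local} and~\ref{lem:elim} give a modal program action
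model $\cA$ equivalent to $U$. For (ii), Lemmas~\ref{lem:mso}
and~\ref{lem:elim} give a program action model $\cA$ equivalent to $U$. By
Lemma~\ref{lem:symbolic}, $\Trf(\cA)$ represents $U$.

In (iii) the walker is plain, and we define a plain $\cA$ directly. Its events
are the $(t,e)\in T$, designated iff $e\in E_0$. The precondition of $(t,e)$
defines the colour $t$, and its postconditions set the valuation to
$\val(t,e)$. Let $(t,e)R_{i,i}(t',f)$ iff $t\,i\,t'\in L_{e,i,f}$. Then
$\Beh\times\cA$ is isomorphic to the submodel of configurations, so $\cA$ is
equivalent to $U$. In the $r$-local case the colours are the $\kappa_r$ many
$r$-types, which gives both bounds for $\Trf(\cA)$.

The converse follows from Lemmas~\ref{lem:easy} and~\ref{lem:symbolic}, applied
to $\Act(\cX)$. \qed
\end{proof}

For each formula $\phi(x,y)$ of the logics below there is an $r$ such that, in
any finite structure, pairs with isomorphic $r$-neighbourhoods agree on
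$\phi$~\cite{Gai,HLN,GS}. Updates defined in them are therefore local.

\begin{corollary}
Let $U$ be defined in first-order logic, in its extension by unary generalized
quantifiers, or in order-invariant first-order logic. Then $U$ is represented
by a modal program transformer iff it is invariant on finite models.
\end{corollary}

Example~\ref{ex:defer} shows that programs cannot be omitted from (i) and (ii).
We also cannot allow even a very slowly growing radius, and we cannot save more
than a constant number of variables in (iii).

\begin{proposition}
\begin{enumerate}[(a)]
\item There is an update with one event and perfect recall that is invariant on
finite models and satisfies the locality condition with radius $\log^*|W|+1$,
but is represented by no modal program transformer.
\item Let $|I|\geq2$. For each $r$ there is an invariant $r$-local update with
one event and perfect recall such that every plain modal transformer of depth
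at most $r$ representing it has
$|V^+|\geq\log_2\kappa_r-\log_2(4(|P|+|I|+2))$.
\end{enumerate}
\end{proposition}
\begin{proof}
An $(n+1)$-type is a free choice of a valuation and of one set of $n$-types per
agent. In particular $\kappa_{n+1}\geq2^{\kappa_n}$.

(a) Let $h(w)$ be the largest $n$ such that the $a$-successors of $w$ realize
all $n$-types, or $-1$ if there is none. The update makes $p$ true exactly
where $h$ is even and changes nothing else. As $h(w)\leq\log^*|W|$, the stated
radius suffices. Now let $w$ have one $a$-successor of each $n$-type and $w'$
one of each $(n+1)$-type, with equal valuations and no other successors. Then
$w\sim_{n+1}w'$, but $h(w)=n$ and $h(w')=n+1$. An event law of depth at most
$n+1$ gives the same new valuations at $w$ and $w'$, while the update does not.

(b) Take agents $a\neq b$. Let $\Delta$ be the set of pairs $(t,t')$ of
$r$-types such that $t'$ implies $\Diamond_b^r\top$ and some world of type $t$
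has an $a$-successor of type $t'$. At least half of all $t'$ qualify, each with
at least half of all $t$, so $|\Delta|\geq\kappa_r^2/4$. For
$\Gamma\subseteq\Delta$, let $U_\Gamma$ delete the $a$-arrows whose pair of
types is not in $\Gamma$.

These updates are pairwise inequivalent. Given $(t,t')\in\Delta$, take a tree
of height at most $r$ whose root has type $t$, and give the root a new
$a$-successor of type $t'$. The root keeps its type. After $U_\Gamma$ it
satisfies $\Diamond_a\Diamond_b^r\top$ iff $(t,t')\in\Gamma$.

Suppose $n$ variables suffice for all $\Gamma$, and put $k:=2^n$. In a plain
action model of depth at most $r$, an event is described by whether it is
designated and, for each $r$-type, by a new valuation or by being not
executable. Counting also the relations, we get
$k(\kappa_r(|P|+1)+1)+|I|k^2\geq\kappa_r^2/4$. If $k\leq\kappa_r$, the left
side is at most $k\kappa_r(|P|+|I|+2)$. In either case the bound follows. \qed
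\end{proof}

\section{Sally Asks Anne}\label{sec:sally}

In~\cite{Gat} the Sally-Anne task is modelled with atoms $p$ for ``Sally is in
the room'', $t$ for ``the marble is in the basket'' and $q$ for ``Anne moved
the marble''. The story ends in the state $\{p,q\}$ of the structure
\[ \bigl(V=\{p,t,q\},\ \ \theta=p\land(t\leftrightarrow\lnot q),\ \
   \Omega_{\text{S}}=\lnot q',\ \ \Omega_{\text{A}}=q\leftrightarrow q'\bigr), \]
where Sally wrongly believes $t$. We add one more step: if Sally is in the
room, she asks Anne and takes over her view. This update is invariant and
$0$-local. By the argument of Example~\ref{ex:defer}, no plain transformer
represents it. A modal program transformer for it uses
\[ \alpha:=(p?;\text{A})\cup(\lnot p?;\text{S}), \]
with $V^+=V_-=\varnothing$, $X_0=\{\varnothing\}$, $\theta^+=\top$,
$\Omega^+_{\text{S},\alpha}=\Omega^+_{\text{A},\text{A}}=\top$ and all other
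observations $\bot$. The state law stays the same, and Sally's new observation
is equivalent to
\[ \theta'\land\bigl((p\land(q\leftrightarrow q'))\lor(\lnot p\land\lnot q')\bigr). \]
A boolean calculation shows that her mistake is corrected:
\[ \{p,q\}\vDash\|\Box_{\text{S}}\lnot t\| \iff {}
   \vDash\forall V'\bigl(p'\land(t'\leftrightarrow\lnot q')\land q'\to\lnot t'\bigr), \]
and the formula on the right is true.

\section{Related and Future Work}\label{sec:future}

Our starting point is~\cite{Gat}. The copied atoms, the translations $\Act$ and
$\Trf$ and the map $g$ come from there, and Lemma~\ref{lem:symbolic} only adds
programs to that argument. Changing relations by programs goes back at least to
van Benthem and Liu~\cite{BL}, and was combined with action models
in~\cite{GSL}. What we add is the completeness of this format for the two
classes in Theorem~\ref{thm:main}.

Generalized arrow updates~\cite{KR}, edge-conditioned event models~\cite{BBW}
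and action models with epistemic postconditions~\cite{DK} are local, invariant
and have perfect recall when their conditions are in $\cL(P)$. On finite
models, their known reductions to action models are thus instances of part
(iii), though the direct translations are much smaller. The updates of the
Logic of Communication and Change~\cite{LCC} fall under part (ii).
Communication patterns~\cite{CDRV} intersect relations and are in general not
invariant in our sense. Perfect recall also appears in the representation
theorem of~\cite{BGHP}. That theorem describes the temporal models generated
from a given initial model, whereas we need one transformer for all models.

For formulas with one free variable, the corresponding results are those of van
Benthem~\cite{vB76}, Rosen~\cite{Ros}, and Janin and Walukiewicz~\cite{JW}. For
single relations they are the safety theorems of van Benthem~\cite{vB98} and
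Hollenberg~\cite{Hol}. See~\cite{BCY} for the transfer of modal preservation
theorems to finite models. Unravelling to a finite depth and attaching copies
of the model at the leaves is taken from Otto~\cite{Ott}. We add the weights
$D_{\sigma,d}$ to cope with exact counting.

Several questions remain. Part (ii) uses an infinite tree, and we do not know
whether invariance on finite models is enough there. We have not treated
updates that are invariant only on S5 or KD45 models, or updates whose new
worlds are tuples of old ones. The proof of part (i) is not constructive, and
it gives no size bound without perfect recall. Finally, model checking DEL on
symbolic structures is PSPACE-complete~\cite{BGGW} but often feasible in
practice. We have not implemented program transformers, and their effect on the
size of decision diagrams remains to be measured.

\end{document}
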